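# Armstrong's Axioms, Memory Budgets, and Reversible Mazes

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies navigation under imperfect information by an agent whose memory is limited separately for each observation. Such a *memory budget* may take the values 0 and ∞. One language thus covers memoryless agents, bounded recall, perfect recall, and forbidden locations. We prove that three Armstrong-style axioms and one axiom about the zero budget are sound and complete. For budgets without zeros, completeness holds already for finite systems with two instructions, each of which permutes the states. The two completeness theorems of Deuser and Naumov (2018) are strengthened to this class of systems. When the set of observations is part of the input, validity in the new logic is $\Pi^p_2$-complete.

## Introduction

A robot that knows the way from a first place to a second, and from the second to a third, may still be unable to travel from the first to the third. The two routes can pass through rooms that look alike but call for different moves. To follow both, the robot must remember which route it is on.

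Table 1 describes a system $T_0$ in which this happens. States $c_1$ and $c_2$ present the same *view* $c$ to the agent. States $a$, $b$, and $d$ have views of their own, denoted by the same letters.

| state | $a$ | $c_1$ | $b$ | $c_2$ | $d$ |
|---|---|---|---|---|---|
| after instruction 0 | $c_1$ | $b$ | $c_2$ | $c_2$ | $a$ |
| after instruction 1 | $c_1$ | $c_1$ | $c_2$ | $d$ | $a$ |

*Table 1: Transition system $T_0$.*

Repeating instruction 0 takes the agent from $a$ to $b$, and repeating instruction 1 takes her from $b$ to $d$. If she starts in $a$ and always reacts to view $c$ in the same way, she gets stuck in $c_1$ or in $c_2$.

**Memory Budgets.** To get from $a$ to $d$, the agent needs two memory values at view $c$, but only one at $a$ and one at $b$. A *budget* $f$ records such requirements by assigning to each view a nonnegative integer or $\infty$. We write $A\rhd_f B$ if the agent can get from the set of views $A$ to the set of views $B$ using at most $f(v)$ memory values at each view $v$. The constant budget 1 describes a memoryless agent, and the constant budget $\infty$ describes an agent with perfect recall. If $f(v)=0$, the agent cannot act at view $v$, so she must avoid it until she has reached her goal.

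**Universal Properties of Navigability.** Budgets add up when routes are joined:
$$A\rhd_f B\to(B\rhd_g C\to A\rhd_{f+g}C).$$
In $T_0$, the first leg costs one unit at each of $a$ and $c$, and the second costs one unit at each of $b$ and $c$. Their sum is the budget found above. We prove that this principle, together with three simpler ones, yields every property of the relations $\rhd_f$ that is true in all systems (Theorem 2).

**Mazes with Two Instructions.** Deuser and Naumov (2018) axiomatized the relations $\rhd_\infty$ and $\rhd_1$ separately. Their countermodels are nondeterministic, contain a state with no way out, and use observations that the language cannot name. They also introduce a new instruction for each navigability statement that has to be witnessed. This leaves open whether a robot with a fixed set of deterministic, reversible moves obeys further laws. There is a reason to expect such laws. With $n$ views and two instructions, there are only $2^n$ memoryless strategies to serve about $3^n$ pairs of disjoint sets $A,B$.

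We show that no further laws arise. Call a finite system a *permutation maze* if it has two instructions and each of them permutes the states.

- For budgets without zeros, our axioms are complete for permutation mazes (Theorem 4).
- If, moreover, $\infty$ does not occur, the maze can be chosen so that every state is reachable from every other. If $\infty$ does occur, such mazes require one extra axiom (Theorem 4).
- The two original systems of Deuser and Naumov are complete for permutation mazes, as is the system for constant finite memory bounds (Theorem 5).

One instruction is not enough. If zeros are allowed, then no number of instructions independent of the set of views is enough (Theorem 3).

**Literature Review.** The closest works are three papers by Deuser and Naumov. The 2018 paper shows that the axioms of Armstrong (1974) capture navigability with perfect recall, and gives a weaker system for memoryless agents. Deuser and Naumov (2017) axiomatize memoryless navigation through a prescribed set of views. This corresponds to budgets with values 0 and 1, although that paper also allows empty classes and terminating moves. Deuser and Naumov (2020) treat agents with a single finite memory bound. They show that the bounds add up under composition and give a complete system. Our axioms are a common generalization of the principles in these papers. To our knowledge, the completeness theorem for arbitrary budgets, the results on permutation mazes, and the complexity bound are new.

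Separate memory bounds for different observations are used in controller synthesis by Andriushchenko et al. (2022). Related modal logics of knowing how were developed by Wang (2015), Li and Wang (2017), and Fervari et al. (2017). Satisfiability in Wang's logic is NP-complete (Areces et al. 2026).

Our proofs borrow several ideas. The chains of Definition 7 refine the usual closure computation for functional dependencies, a version of which appears in Deuser and Naumov (2018). Lemma 9 adapts the experiments of Moore (1956) to machines whose memory is bounded at only one view. Mazes that trap given automata were studied by Budach (1978). Extending partial injections to permutations is a classical device (Hall 1949).

**Paper Outline.** We first fix the language and its semantics. The two sections after that treat arbitrary systems and permutation mazes, each in the order of axioms, soundness, and completeness. The last technical section determines the complexity of the logic.

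## Syntax and Semantics

Fix a finite nonempty set $V$ of views. A *budget* is a function $f:V\to\{0,1,2,\dots,\infty\}$. It is *positive* if it omits the value 0 and *finite* if it omits the value $\infty$. Budgets are added and compared pointwise. A number used as a budget denotes a constant function. The budget $f\setminus C$ is 0 on $C$ and agrees with $f$ elsewhere. The budget $\chi_C$ is 1 on $C$ and 0 elsewhere.

**Definition 1.** An *atom* is an expression $A\rhd_f B$, where $A,B\subseteq V$ are nonempty and $f$ is a budget. *Formulae* are built from atoms by $\neg$ and $\to$.

The components of an atom $r$ are denoted by $A_r$, $f_r$, and $B_r$.

**Definition 2.** A *system* consists of a set $S$ of states, a surjection $o:S\to V$, a nonempty set $I$ of instructions, and a nonempty set $\Delta_i(w)\subseteq S$ for each $i\in I$ and $w\in S$.

A system is *finite* if $S$ and $I$ are finite. It is *deterministic* if all sets $\Delta_i(w)$ are singletons, and *connected* if every state is reachable from every state. A *permutation maze* is a finite deterministic system with $I=\{0,1\}$ in which both instructions act as permutations of $S$.

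These are the systems of Deuser and Naumov (2018) in which each indistinguishability class has exactly one name. Completeness for them implies completeness for their wider class.

**Definition 3.** A *controller* over $I$ consists of

1. pairwise disjoint sets $Q_v$ of *nodes at* $v$, one set for each $v\in V$;
2. an instruction $\alpha(q)\in I$ for each node $q$;
3. for each $v$ with $Q_v\ne\varnothing$, an initial node $\iota(v)\in Q_v$ and, for each node $q$, a next node $q\cdot v\in Q_v$.

It *fits* $f$ if $|Q_v|\le f(v)$ whenever $f(v)$ is finite. It is *defined on* $Y\subseteq V$ if $Q_v\neq\varnothing$ for all $v\in Y$.

**Definition 4.** A *run* of a controller is a finite or infinite sequence of states $w_0,w_1,\dots$ formed as follows. If the controller has no node at $o(w_t)$, the run ends with $w_t$. Otherwise it continues with a state $w_{t+1}\in\Delta_{\alpha(q_t)}(w_t)$, where $q_0=\iota(o(w_0))$ and $q_t=q_{t-1}\cdot o(w_t)$ for $t>0$.

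A run *starts in* $A$ if $o(w_0)\in A$. It *sees* $B$ if $o(w_t)\in B$ for some $t\ge0$.

**Definition 5.** $T\vDash A\rhd_f B$ if there is a controller that fits $f$ and whose runs in $T$ that start in $A$ all see $B$. Such a controller is a *witness*. The connectives have their classical meaning.

Adding a node at a view that has none can only prolong runs. For positive budgets we may therefore assume that witnesses are defined on $V$. In particular, $\rhd_1$ is navigability by memoryless strategies.

The relation $\rhd_\infty$ is navigability by recall strategies. Indeed, every controller defined on $V$ determines a recall strategy. Conversely, a recall strategy is a controller whose nodes at $v$ are the sequences of views ending in $v$, since past instructions can be recomputed from past views.

## Navigation with Memory Budgets

This section axiomatizes the whole language.

### Axioms

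In addition to the propositional tautologies, the system has four axioms:

1. Reflexivity: $A\rhd_f B$, where $A\subseteq B$.
2. Augmentation: $A\rhd_f B\to(A\cup C)\rhd_{f\setminus C}(B\cup C)$.
3. Transitivity: $A\rhd_f B\to(B\rhd_g C\to A\rhd_{f+g}C)$.
4. Standstill: $\neg(A\rhd_0B)$, where $A\nsubseteq B$.

The only inference rule is Modus Ponens, and $\vdash$ denotes derivability. Augmentation incorporates the Early Bird principle of Deuser and Naumov (2017). Standstill is their Trivial Path principle for nonempty classes.

### Soundness

**Theorem 1.** *If $\vdash\varphi$, then $\varphi$ is true in every system.*

The theorem follows from the next three lemmas.

**Lemma 1.** *Reflexivity and Standstill are true in every system.*

*Proof.* The controller without nodes fits every budget, and it is the only one that fits 0. Its runs are the sequences consisting of one state. Since $o$ is surjective, all its runs that start in $A$ see $B$ exactly when $A\subseteq B$. ∎

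**Lemma 2.** *Augmentation is true in every system.*

*Proof.* Take a witness for $A\rhd_fB$ and delete its nodes at the views of $C$. The result fits $f\setminus C$. Consider a run of it that starts in $A\cup C$ and does not see $C$. This is a run of the original controller that starts in $A$, so it sees $B$. ∎

**Lemma 3.** *Transitivity is true in every system.*

*Proof.* Let $K_1$ and $K_2$ be witnesses for $A\rhd_fB$ and $B\rhd_gC$, with initial nodes $\iota_1(v)$ and $\iota_2(v)$. At each view take the disjoint union of their nodes, keeping the instructions. Put $\iota(v)=\iota_2(v)$ for $v\in B$ and $\iota(v)=\iota_1(v)$ otherwise. For a node $q$ of $K_1$ and $v\in B$, put $q\cdot v=\iota_2(v)$. Keep all other transitions. Choose arbitrarily any values that Definition 3 requires and that are still missing. The resulting controller fits $f+g$.

Consider a run that starts in $A$. As long as it has not seen $B$, it follows $K_1$. During this time $K_1$ has a node at the current view, since otherwise a run of $K_1$ would end without seeing $B$. This phase cannot last forever, because $K_1$ is a witness. At the first view in $B$, controller $K_2$ starts from its initial node. The same argument then shows that the run sees $C$. ∎

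### Completeness

We begin with a normal form for derivations. We then build a system in which exactly the atoms with such a derivation are true.

**Definition 6.** The *territory* of an atom $r$ is $W_r=B_r\cup\{v\mid f_r(v)>0\}$. The atom is *proper* if $A_r\subseteq W_r$.

An atom with a positive budget is proper and has territory $V$.

**Lemma 4.** *If $r$ is not proper, then $\vdash\neg r$.*

*Proof.* Let $a\in A_r\setminus W_r$ and $C=V\setminus\{a\}$. Augmentation gives $r\to V\rhd_0C$, and Standstill refutes the conclusion. ∎

**Definition 7.** Let $R$ be a set of atoms. An *$R$-chain* from $E$ to $G$ is a sequence $r_1,\dots,r_k\in R$, $k\ge0$, such that the sets $C_0=G$ and $C_j=C_{j-1}\cup A_{r_j}$ satisfy
$$B_{r_j}\subseteq C_{j-1},\qquad A_{r_j}\nsubseteq C_{j-1},\qquad E\subseteq C_k .$$
Its *cost* is the budget $\sum_{j=1}^k(f_{r_j}\setminus C_{j-1})$. The set $R$ *supports* $E\rhd_gG$ if some $R$-chain from $E$ to $G$ has cost at most $g$.

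The sets $C_j$ grow strictly, so $k<|V|$. If $A\rhd_fB\in R$ and $f\le g$, then $R$ supports $A\rhd_gB$ by a chain of length at most one.

**Lemma 5.** *If $R$ supports an atom $\gamma$, then $R\vdash\gamma$.*

*Proof.* Let $\gamma$ be $E\rhd_gG$, and take a chain of cost $c\le g$. If $k=0$, use Reflexivity. Otherwise, augmenting $r_j$ by $C_{j-1}$ gives $C_j\rhd_{f_{r_j}\setminus C_{j-1}}C_{j-1}$. Transitivity then gives $C_k\rhd_cG$. Choose a budget $h$ with $h+c=g$. Reflexivity gives $E\rhd_hC_k$, and one more use of Transitivity gives $\gamma$. ∎

**Lemma 6.** *Let $\Sigma$ be a finite set of atoms, and let the integer $n_0\ge1$ exceed all finite values of its budgets. For $R\subseteq\Sigma$, obtain $\widehat R$ by replacing each value $\infty$ by $n_0$. Then $R$ and $\widehat R$ support the same atoms of $\Sigma$.*

*Proof.* The replacement does not increase the cost of any chain. Conversely, take an $\widehat R$-chain of cost at most $g$, where $g$ occurs in $\Sigma$. Replace each of its members by an atom of $R$ from which it was obtained. If $g(v)$ is finite, then $g(v)<n_0$. So no summand of the cost at $v$ equals $n_0$, and that cost does not change. If $g(v)=\infty$, there is nothing to check. ∎

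**Lemma 7.** *Let $X$ be a maximal consistent set of formulae. Let $\Sigma$ be a set of atoms that is finite or has only finite budgets. Then there is a finite set $R$ of proper atoms with finite budgets such that, for $\gamma\in\Sigma$,*
$$R\text{ supports }\gamma\quad\text{iff}\quad\gamma\in X.$$
*All territories of $R$ occur in $\Sigma$. If the budgets of $\Sigma$ are positive, so are those of $R$.*

*Proof.* The atoms of $X$ are proper by Lemma 4. By Lemma 5, the set $X\cap\Sigma$ supports no atoms of $\Sigma$ other than its own. If $\Sigma$ is finite, take $R=\widehat{X\cap\Sigma}$ and apply Lemma 6.

Otherwise, for each pair $A,B$, keep those atoms $A\rhd_fB$ of $X\cap\Sigma$ for which $f$ is minimal. By the lemma of Dickson (1913), a subset of $\mathbb N^V$ has finitely many minimal elements. Every element of the subset lies above a minimal one, so the atoms kept support all of $X\cap\Sigma$. ∎

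Until Theorem 2, fix a finite set $R$ of proper atoms with finite budgets. Fix also a nonempty family $\mathcal W$ of subsets of $V$ that contains all territories of $R$. Let the integer $N\ge1$ bound all budget values in $R$, and put
$$m=N|V|,\qquad I=\mathcal W\times\{0,1\}.$$
All controllers below are over $I$. The second component of an instruction is its *bit*.

We now give each atom of $R$ an intended witness. These witnesses are designed so that different members of a chain cannot share nodes, even when there are only two instructions.

**Definition 8.** For an atom $r=A\rhd_fB$ of $R$, the controller $M_r$ has nodes $(v,p)$ at $v$, where $v\in W_r\setminus B$ and $0\le p<f(v)$. We call $p$ the *counter*. Put $\iota(u)=(u,f(u)-1)$ and
$$
\alpha(v,p)=\begin{cases}(W_r,1),&\text{if } v\in A,\ p=0,\text{ or if } v\notin A,\ p>0,\\ (W_r,0),&\text{otherwise,}\end{cases}
$$
$$
(v,p)\cdot u=\begin{cases}\iota(u),&\text{if } v\in A,\ p=0,\\ \big(u,\ \min\{\max\{p-1,0\},\,f(u)-1\}\big),&\text{otherwise.}\end{cases}
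$$

For a node $q$ of any controller and a word $y=u_1\dots u_\ell$ of views at which it has nodes, write $q\cdot y$ for the node reached by reading $y$. Also write
$$\mathrm{out}(q,y)=\alpha(q),\ \alpha(q\cdot u_1),\ \dots,\ \alpha(q\cdot y).$$

**Lemma 8.** *The controller $M_r$ has the following properties.*

1. *If $(v,p)$ and $(v,p')$ are nodes and $p<p'$, then $\mathrm{out}((v,p),v^p)\ne\mathrm{out}((v,p'),v^p)$.*
2. *If $a\in A_r\setminus B_r$, then for any nodes $q$ and $(v,p)$ there are $j,\ell\in\{1,\dots,N\}$ with $q\cdot a^jv^\ell=(v,p)$.*
3. *If it reads $N$ consecutive views outside $A_r$, then the bit issued at the last of them is 0.*
4. *If it reads $N$ consecutive copies of a view in $A_r$, then one of these $N$ bits is 1.*

*Proof.* For item 1, reading $v^p$ leads to the nodes $(v,0)$ and $(v,p'-p)$, whose bits differ.

The counter is always below $N$, and it drops at each step while it is positive. Once it is 0, it stays 0 while the views are outside $A_r$. This proves items 3 and 4.

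For item 2, read between 1 and $N$ copies of $a$ to reach $(a,0)$. Then read $f_r(v)-p$ copies of $v$. ∎

Next we need a finite test that only a controller containing a copy of $M_r$ can pass. The controller under test may have infinitely many nodes at some views, so we examine one view at a time.

**Definition 9.** Let $v\in Y\subseteq V$. A *$(Y,v)$-block* is a word over $Y$ of length at most $2N+1$ that ends with $v$. Let $\Gamma(Y,v)$ be the set of concatenations of such blocks, including the empty word. Nodes $q,q'$ at $v$, taken from controllers defined on $Y$, are *$(Y,v)$-equivalent* if $\mathrm{out}(q,y)=\mathrm{out}(q',y)$ for all $y\in\Gamma(Y,v)$.

Reading the same block from equivalent nodes leads to equivalent nodes.

**Lemma 9.** *There is a word $t=t(Y,v)\in\Gamma(Y,v)$ with the following property. Let $q,q'$ be nodes at $v$ of controllers that are defined on $Y$ and have at most $m$ nodes at $v$. If $\mathrm{out}(q,t)=\mathrm{out}(q',t)$, then $q\cdot t$ and $q'\cdot t$ are $(Y,v)$-equivalent.*

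*Proof.* Call the function $y\mapsto\mathrm{out}(q,y)$ on $\Gamma(Y,v)$ the *behavior* of $q$. Consider the table that lists $\mathrm{out}(q'',y)$ and $q''\cdot y$ for every node $q''$ at $v$ and every block $y$. Each $q''\cdot y$ is again a node at $v$, so this table and $q$ determine the behavior. Up to renaming nodes there are finitely many such tables. Hence only finitely many behaviors occur.

Say that a word *separates* two behaviors if their values on it differ. Choose $t\in\Gamma(Y,v)$ that separates as many pairs of behaviors as possible. For any $y\in\Gamma(Y,v)$, the word $ty$ separates every pair that $t$ does. By maximality it separates no other pair. Thus $\mathrm{out}(q,t)=\mathrm{out}(q',t)$ implies $\mathrm{out}(q,ty)=\mathrm{out}(q',ty)$. Comparing final segments gives $\mathrm{out}(q\cdot t,y)=\mathrm{out}(q'\cdot t,y)$. ∎

For nonempty $Y\subseteq V$, let $z_Y$ be the concatenation, in a fixed order, of the words $v\,t(Y,v)$ for $v\in Y$. The letters that occur in $z_Y$ are exactly the elements of $Y$.

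If $q$ is a node at $u_0$, its *transcript* on $u_0u_1\dots u_\ell$ is the word over $V\times I$ that pairs these views with the instructions $\mathrm{out}(q,u_1\dots u_\ell)$.

**Definition 10.** An atom $r\in R$ is a *key* to $U\subseteq V$ if $A_r\cap U\neq\varnothing$ and $B_r\cap U=\varnothing$. In this case, an *$r$-password for $U$* is a transcript of a node of $M_r$ on $z_{U\cap W_r}$. A controller *produces* a password if the password is a transcript of one of its nodes.

The definition makes sense: $U\cap W_r$ is nonempty because $r$ is proper, and $M_r$ is defined on this set. A *password for $U$* is an $r$-password for some key $r$ to $U$. The set $V$ has no key.

The next lemma supplies the memory lower bound for both of our constructions.

**Lemma 10.** *Let $E\rhd_gG$ be an atom and let $K$ be a controller that fits $g$. Suppose that every $U\subseteq V\setminus G$ that meets $E$ has a key $r$ for which one of the following holds:*

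*(i) $K$ produces an $r$-password for $U$;*

*(ii) $K$ has more than $m$ nodes at every view of $U$.*

*Then $R$ supports $E\rhd_gG$.*

*Proof.* Put $C_0=G$. While $E\nsubseteq C_{j-1}$, let $r_j$ be the key that the hypothesis gives for $U_j=V\setminus C_{j-1}$, and put $C_j=C_{j-1}\cup A_{r_j}$. This process ends with an $R$-chain from $E$ to $G$. Write $Y_j=U_j\cap W_{r_j}$.

Fix a view $v$ and let $J=\{j\mid v\in Y_j\}$. The cost of the chain at $v$ is $\sum_{j\in J}f_{r_j}(v)$, which is at most $m$. It suffices to show that $K$ has at least that many nodes at $v$. We may assume that $K$ has at most $m$ nodes at $v$. Then (i) holds for $U_j$ and $r_j$ whenever $j\in J$.

Let $j\in J$. Since $K$ produces the password, it is defined on $Y_j$. The word $z_{Y_j}$ has the factor $v\,t(Y_j,v)$, on which $K$ and $M_{r_j}$ issue the same instructions. By Lemma 9, some node of $K$ at $v$ is $(Y_j,v)$-equivalent to a node of $M_{r_j}$. Apply item 2 of Lemma 8 with $a\in A_{r_j}\cap U_j\subseteq Y_j$. It shows that every node $(v,p)$ of $M_{r_j}$ is reached from the latter node by one block. Hence, for every $p<f_{r_j}(v)$, there is a node $q(j,p)$ of $K$ at $v$ that is $(Y_j,v)$-equivalent to the node $(v,p)$ of $M_{r_j}$.

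It remains to show that these nodes are distinct. Suppose that $q(i,p)=q(j,p')$, where $i\le j$.

*Case I:* $i=j$. Since the one-letter word $v$ is a block, item 1 of Lemma 8 gives $p=p'$.

*Case II:* $i<j$. The instruction of the common node shows that $W_{r_i}=W_{r_j}$. As $U_j\subseteq U_i$, we get $Y_j\subseteq Y_i$. Choose $d\in A_{r_j}\cap U_j\subseteq Y_j$. Then $d\notin A_{r_i}$, because $A_{r_i}\subseteq C_{j-1}$. The word $d^{2N}v$ is both a $(Y_i,v)$-block and a $(Y_j,v)$-block. So $M_{r_i}$ and $M_{r_j}$, started from $(v,p)$ and $(v,p')$, issue the same instructions on it. But on the last $N$ copies of $d$, the first issues only bit 0 and the second issues bit 1 at least once, by items 3 and 4 of Lemma 8. This is a contradiction. ∎

We can now define the canonical system. It has a region for each nonempty set $U$ of views. The region displays only views of $U$, and the agent can leave it only by giving a password. Let $z$ be the concatenation of all words $z_Y$, and let $z[j]$ be its letter at position $j$.

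**Definition 11.** The states of $T(R)$ are the triples $(U,j,x)$, where $U\subseteq V$, $z[j]\in U$, and the *log* $x$ is a word over $V\times I$ of length at most $|z|$. The view of this state is $z[j]$. Instruction $(W,b)$ leads to the state $(U',j',x')$ determined as follows.

1. To obtain $x'$, append $(z[j],(W,b))$ to $x$, and drop the first letter if the length now exceeds $|z|$.
2. If $x'$ ends with a password for $U$, then $U'=V$. Otherwise $U'=U$.
3. Position $j'$ is the first position cyclically after $j$ whose letter is in $U'\cap W$. If $U'\cap W=\varnothing$, then $j'=j$.

The system is finite and deterministic, and every view occurs in it.

**Lemma 11.** *For each $r\in R$, the controller $M_r$ is a witness for $r$ in $T(R)$.*

*Proof.* The controller fits $f_r$. Suppose that a run starts in a state $(U,j,x)$ with view in $A_r$ and does not see $B_r$. Its first view lies in $U\cap W_r$, so this set is nonempty. By item 3 of Definition 11, all views of the run lie in $W_r\setminus B_r$. Hence the run is infinite.

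The first component of the state is eventually equal to a fixed set $U^*\in\{U,V\}$. From then on, the run cycles through all positions of $z$ with letters in $U^*\cap W_r$. Since $B_r\subseteq W_r$ is never seen, $B_r\cap U^*=\varnothing$. So $U^*=U\ne V$, and $r$ is a key to $U$.

At some time the run passes through the factor $z_{U\cap W_r}$ of $z$, without skipping any of its positions. The updated log then ends with an $r$-password for $U$. The first component becomes $V$, a contradiction. ∎

**Lemma 12.** *For every atom $\gamma$, we have $T(R)\vDash\gamma$ iff $R$ supports $\gamma$.*

*Proof.* Supported atoms are true by Lemma 11, Lemma 5, and Theorem 1.

Conversely, let $K$ be a witness for $E\rhd_gG$, and let $U\subseteq V\setminus G$ meet $E$. Start $K$ in a state with first component $U$, a view in $E$, and the empty log. The run sees $G$, so the first component changes at some step. The log records only moves of this run, so $K$ produces a password for $U$. Apply Lemma 10. ∎

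**Theorem 2.** *Let the atoms of $\varphi$ have $k$ distinct territories. If $\varphi$ is true in all finite deterministic systems with $2k$ instructions, then $\vdash\varphi$. Moreover, every consistent set of formulae with only finite budgets is satisfied in a finite deterministic system.*

*Proof.* Suppose that $\nvdash\varphi$. Extend $\{\neg\varphi\}$ to a maximal consistent set $X$. Let $\Sigma$ be the set of atoms of $\varphi$, let $\mathcal W$ be the set of their territories, and take $R$ from Lemma 7. By Lemma 12, an atom of $\Sigma$ is true in $T(R)$ iff it belongs to $X$. By maximality and consistency, the same holds for Boolean combinations of these atoms. Hence $T(R)\nvDash\varphi$.

For the second claim, extend the given set to a maximal consistent set $X$. Repeat the argument with $\Sigma$ consisting of all atoms with finite budgets. ∎

The bound $2k$ is tight for $k=1$ and tight within a factor of two in general.

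**Theorem 3.** *Over four views, there is an unprovable formula with positive budgets that is true in all systems with one instruction. If $|V|>k\ge1$, there is an unprovable formula with $k$ territories that is true in all systems with fewer than $k$ instructions.*

*Proof.* With one instruction, all controllers defined on $V$ have the same runs. So $\{a\}\rhd_\infty\{d\}\to\{a\}\rhd_1\{d\}$ is true in all such systems. It is false in $T_0$.

For distinct views $a,b_1,\dots,b_k$, consider the atoms $\{a\}\rhd_{\chi_{\{a\}}}\{b_i\}$. They are proper, so their conjunction is satisfiable by Lemma 11. A witness for one of them has a single node, and each of its runs sees at most one view other than $a$. Two such controllers with the same instruction have the same runs. The $k$ witnesses must therefore use distinct instructions. The negation of the conjunction is the required formula. ∎

## Navigation in Permutation Mazes

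In this section all formulae under consideration have positive budgets.

### Axioms

Permutation mazes need no new axioms. For connected permutation mazes we add one:

5. Exploration: $A\rhd_\infty B$.

### Soundness

**Lemma 13.** *Exploration is true in every connected permutation maze.*

*Proof.* We build a word of instructions, treating the states one at a time. For the current state, follow the word built so far, and append instructions that lead from the resulting state to a view in $B$. From any starting state, the final word passes through a view in $B$. A controller that counts its steps can execute this word. ∎

### Completeness

The system $T(R)$ is not reversible, since it forgets old log entries and never leaves region $V$. We replace the log of past instructions by a prediction of future ones. A correct prediction can be consumed without losing information, because the instruction just given tells which symbol was removed.

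Let $R$ be a finite set of atoms with positive finite budgets. Take $\mathcal W=\{V\}$ and identify instructions with their bits. We keep $N$, $m$, $M_r$, $z_U$, keys, and passwords from the previous section. Passwords for $U$ are now transcripts on $z_U$. Positions of $z_U$ are counted modulo $|z_U|$.

**Definition 12.** For nonempty $U\subseteq V$, the *trap* $U$ consists of the triples $(U,j,\xi)$ such that

1. $j$ is a position of $z_U$;
2. $\xi=\xi_0\xi_1\dots$ is an infinite binary sequence with at most $(m+1)|z_U|$ distinct suffixes;
3. no factor of $(z_U[j],\xi_0)(z_U[j+1],\xi_1)\dots$ is a password for $U$.

The view of this state is $z_U[j]$. The *predicted* instruction $\xi_0$ leads from it to $(U,j+1,\xi_1\xi_2\dots)$.

Condition 2 makes $\xi$ ultimately periodic, with bounded preperiod and period. So traps are finite. Conditions 2 and 3 are preserved by predicted moves. Trap $V$ contains states with every view, since there are no passwords for $V$.

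For each bit $b$, the predicted $b$-moves form a partial injection on each trap. Hence as many states of the trap lack an outgoing $b$-move as lack an incoming one. Fix a bijection from the former to the latter. A trap state $s$ has exactly one unpredicted instruction, which we denote by $\bar s$. Let $s^\dagger$ be the image of $s$ under the bijection for $\bar s$.

**Definition 13.** Let $n=|V|$ and $\lambda=2n+N$. Fix a cyclic ordering of all trap states. The system $P(R)$ consists of all traps and the following parts.

*Rings.* For each trap state $s$, there are new states $s_1,\dots,s_\lambda$. The states $s_1,\dots,s_n$ display all views, and so do $s_{n+1},\dots,s_{2n}$. The last $N$ states have the view of $s$. Both instructions move from $s_t$ to $s_{t+1}$ and from $s_\lambda$ to $s_1$, with two modifications:

1. instruction $\bar s$ leads from $s$ to $s_1$ and from $s_\lambda$ to $s^\dagger$;
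2. instruction 1 leads from $s_n$ to $s'_{n+1}$, where $s'$ follows $s$ in the cyclic ordering.

*Loops.* For each nonempty $U\ne V$ that has no key, there is a separate cycle with one state for each view of $U$. Both instructions move one step along it.

**Lemma 14.** *$P(R)$ is a permutation maze. It is connected if every nonempty $U\ne V$ has a key.*

*Proof.* Each state has one outgoing $b$-move for each bit $b$. We check that it also has exactly one incoming $b$-move. A trap state without a predicted incoming $b$-move is $s^\dagger$ for exactly one $s$ with $\bar s=b$, and it receives its move from $s_\lambda$. State $s_1$ receives its $\bar s$-move from $s$ and its other move from $s_\lambda$. Modification 2 permutes the targets of some 1-moves. The remaining cases are immediate.

If directions are ignored, instruction 0 connects each ring. Modification 1 attaches each trap state to its ring, and modification 2 links the rings. Every move of a permutation of a finite set lies on a cycle, so it can be undone by further moves. Hence the maze is connected when it has no loops. ∎

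**Lemma 15.** *For each $r\in R$, the controller $M_r$ is a witness for $r$ in $P(R)$.*

*Proof.* Suppose that a run starts in $A_r$ and does not see $B_r$. It is infinite, since $M_r$ is defined on $V\setminus B_r$. If it were on the loop for $U$, then $r$ would be a key to $U$, which is impossible.

The run visits no state of the form $s_1$ or $s_{n+1}$, because from these it would see all views. In particular, it never leaves a trap. If it starts in the ring of $s$, it must start after $s_{n+1}$, proceed to $s_\lambda$, and move to $s^\dagger$. In all cases it eventually stays in one trap $U$ and gives only predicted instructions. It then sees all views of $U$, so $B_r\cap U=\varnothing$.

*Case I:* $A_r\cap U\ne\varnothing$. Then $r$ is a key to $U$. While in the trap, the run reads $z_U$, and the resulting transcript is a password for $U$. This contradicts condition 3 of Definition 12.

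*Case II:* $A_r\cap U=\varnothing$. Then the first view of the run is outside $U$. So the run started in the ring of a state $s$ of trap $U$, before the last $N$ states of that ring. These $N$ states, and all later states of the run, have views outside $A_r$. By item 3 of Lemma 8, the controller issues 0 at $s_\lambda$ and at every later step. Since instruction 0 permutes a finite set, the run returns to $s_\lambda$. Thus it leaves the trap, a contradiction. ∎

**Lemma 16.** *For every atom $\gamma$ with a positive budget, we have $P(R)\vDash\gamma$ iff $R$ supports $\gamma$.*

*Proof.* Supported atoms are true by Lemma 15, Lemma 5, and Theorem 1.

Conversely, let $K$ be a witness for $E\rhd_gG$ that is defined on $V$. We verify the hypothesis of Lemma 10. Let $U\subseteq V\setminus G$ meet $E$. Then $U$ has a key, since otherwise a run on its loop would start in $E$ and never see $G$. If (ii) holds, any key will do. So assume that $K$ has at most $m$ nodes at some $v\in U$.

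Choose $j$ with $z_U[j]\in E$. Let $\xi$ be the sequence of instructions that $K$ issues when it is started on the views $z_U[j],z_U[j+1],\dots$. For some $t_0<|z_U|$, view $v$ is read at all times $t_0+i|z_U|$. At two of these times with $0\le i\le m$, the controller is in the same node. The views that follow are also the same, so the corresponding suffixes of $\xi$ coincide. Hence $\xi$ satisfies condition 2 of Definition 12.

If condition 3 held too, then $(U,j,\xi)$ would be a state with a view in $E$. The run of $K$ from this state would stay in the trap and never see $G$. So condition 3 fails, which means that $K$ produces a password for $U$. This is (i). ∎

**Theorem 4.** *Let $\varphi$ be a formula with positive budgets.*

1. *$\vdash\varphi$ iff $\varphi$ is true in all permutation mazes.*
2. *$\varphi$ is derivable with Exploration iff it is true in all connected permutation mazes.*
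3. *If its budgets are also finite, then $\vdash\varphi$ iff $\varphi$ is true in all connected permutation mazes.*

*Proof.* The implications from left to right follow from Theorem 1 and Lemma 13. For the converses, suppose that $\varphi$ is not derivable. Let $X$ be a maximal consistent set containing $\neg\varphi$, and let $\Sigma$ be the set of atoms of $\varphi$.

For item 1, take $R$ from Lemma 7. By Lemma 16, the maze $P(R)$ agrees with $X$ on $\Sigma$. So it refutes $\varphi$.

For item 2, choose $X$ to contain all instances of Exploration. Add the atoms $V\rhd_\infty\{b\}$, $b\in V$, to $\Sigma$ and proceed as before. Given a nonempty $U\ne V$, choose $b\notin U$. There is an $R$-chain from $V$ to $\{b\}$, and its first member $r$ with $A_r\cap U\ne\varnothing$ is a key to $U$. So $P(R)$ is connected by Lemma 14.

For item 3, let $n_0$ exceed all budget values in $\Sigma$, and put
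$$R=(X\cap\Sigma)\cup\{V\rhd_{n_0}\{b\}\mid b\in V\}.$$
A chain that uses an added atom costs at least $n_0$ at some view. Thus, by Lemma 5, the atoms of $\Sigma$ that $R$ supports are exactly those in $X$. So $P(R)$ refutes $\varphi$. The added atoms provide keys to all nonempty $U\ne V$, so $P(R)$ is connected. ∎

### Constant Budgets

Let $L$ be one of the sets $\{1\}$, $\{\infty\}$, $\{1,2,\dots\}$, and $\{1,2,\dots,\infty\}$. The language of the system $\mathsf C_L$ allows only constant budgets from $L$. Its rule is Modus Ponens. Its axioms are the tautologies and those instances of the following schemes that lie in this language:

1. $A\rhd_nB$, where $A\subseteq B$;
2. $A\rhd_nB\to(A\cup C)\rhd_n(B\cup C)$;
3. $A\rhd_nB\to(B\rhd_{n'}C\to A\rhd_{n+n'}C)$;
4. $A'\rhd_nB\to A\rhd_{n'}B$, where $A\subseteq A'$ and $n\le n'$.

For $L=\{\infty\}$, scheme 4 is redundant and we obtain Armstrong's axioms. For $L=\{1\}$, scheme 3 has no instances and we obtain the memoryless system of Deuser and Naumov (2018). The next theorem therefore strengthens both of their completeness theorems.

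**Theorem 5.** *$\mathsf C_L$ proves every formula of its language that is true in all permutation mazes. If $\infty\notin L$, truth in all connected permutation mazes suffices.*

*Proof.* Repeat the proofs of items 1 and 3 of Theorem 4, with $X$ maximal consistent in $\mathsf C_L$. All atoms of the language are proper. Apart from propositional reasoning, we need only that $X$ contains every atom of the language that it supports.

Consider a chain for $E\rhd_nG$ with budgets $n_1,\dots,n_k\in L$. If $k=0$, use scheme 1. Otherwise, the cost at a view outside $C_{k-1}$ is $n_1+\dots+n_k$, so this sum is at most $n$. For $L=\{1\}$ this forces $k=1$. The other three sets $L$ are closed under addition. Scheme 2 gives $C_j\rhd_{n_j}C_{j-1}$ for each $j$. If $k>1$, scheme 3 joins these atoms. Scheme 4 then gives $E\rhd_nG$. ∎

For $L=\{1,2,\dots\}$, Theorem 5 remains true if $\rhd_n$ is read as navigability by a Mealy machine with $n$ states. Such a machine has a fixed initial state, and its current state and view determine both its instruction and its next state. It gives a controller with $n$ nodes at each view. So the atoms of $\Sigma\setminus X$ remain false in our countermodel. Each atom $r\in X\cap\Sigma$ is witnessed by $M_r$. If $r$ has constant budget $n$, then neither the initial nor the next counter in Definition 8 depends on $u$. Thus $M_r$ is implemented by a Mealy machine with $n$ states, and $r$ remains true.

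## Complexity of Navigability Logic

In this section $V$ is part of the input. Finite budget values are written in binary unless stated otherwise.

**Theorem 6.** *Deciding whether a formula is true in all systems is $\Pi^p_2$-complete. It remains hard for constant positive finite budgets written in unary, and also for budgets with values in $\{0,1\}$. If only the constant budgets $1$ and $\infty$ occur, the problem is in coNP.*

*Proof.* We consider satisfiability. A formula $\varphi$ with set of atoms $\Sigma$ is satisfiable iff there is a set $R\subseteq\Sigma$ of proper atoms such that

- making exactly the atoms of $R$ true satisfies $\varphi$, and
- $R$ supports no atom of $\Sigma\setminus R$.

Necessity follows from Theorem 1 and Lemmas 4 and 5. For sufficiency, use $T(\widehat R)$ and Lemmas 6 and 12.

Chains have length below $|V|$, so support is an NP property. Hence satisfiability is in $\Sigma^p_2$. If only the constants 1 and $\infty$ occur, support is decidable in polynomial time. For target budget 1, check the chains of length at most one. For target budget $\infty$, extend the sets $C_j$ greedily for as long as possible. In this case satisfiability is in NP.

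For hardness we use the following $\Sigma^p_2$-complete problem (Stockmeyer 1976; Wrathall 1976): given a formula $\psi(\vec x,\vec y)$ in conjunctive normal form, decide whether $\exists\vec x\,\forall\vec y\,\neg\psi$ holds. We may assume that $\psi$ has $n\ge1$ variables and contains the clause $p\vee\neg p$ for each variable $p$.

The views are the clauses, the variables, and one further view $\star$. Let $D$ be the set of all clauses, and let $D_\ell$ be the set of clauses that contain the literal $\ell$. For a literal $\ell$ on variable $p$, define atoms in one of two ways:
$$\text{(a)}\quad\rho_\ell=D_\ell\rhd_1\{\star\},\qquad\gamma=D\rhd_n\{\star\};$$
$$\text{(b)}\quad\rho_\ell=D_\ell\rhd_{\chi_{D_\ell\cup\{p\}}}\{\star\},\qquad\gamma=D\rhd_1\{\star\}.$$
For a set $\Lambda$ of literals, let $R_\Lambda=\{\rho_\ell\mid\ell\in\Lambda\}$. All these atoms are proper.

We claim that $R_\Lambda$ supports $\gamma$ iff $\Lambda$ contains all literals of an assignment that satisfies $\psi$. A chain must cover every clause, so it uses at least one literal on each variable. In (a), the budget permits at most $n$ members. In (b), the cost at view $p$ is the number of members on variable $p$. In both cases a chain within the budget uses exactly one literal on each variable, and these literals satisfy $\psi$.

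Conversely, the literals of a satisfying assignment form a chain in any order, since each adds its own clause $p\vee\neg p$. In (a) its cost is at most $n$. In (b) it pays once for each variable, and once for each clause, when that clause is first covered. This proves the claim.

Now consider the formula
$$\neg\gamma\ \wedge\ \bigwedge_{x\in\vec x}(\rho_x\vee\rho_{\neg x})\ \wedge\ \bigwedge_{y\in\vec y}(\rho_y\wedge\rho_{\neg y}).$$
Suppose it is true in some system, and let $\Lambda$ be the set of literals $\ell$ for which $\rho_\ell$ is true there. Then $\Lambda$ contains an assignment to $\vec x$ and all literals on $\vec y$. By Lemma 5 and Theorem 1, $R_\Lambda$ does not support $\gamma$. So that assignment has no extension that satisfies $\psi$.

Conversely, take an assignment to $\vec x$ with no such extension. Let $\Lambda$ consist of its literals and all literals on $\vec y$. By the claim and Lemma 12, the formula is true in $T(R_\Lambda)$. ∎

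## Conclusion

Four axioms describe navigability under arbitrary memory budgets. For positive budgets they are complete for finite mazes with two reversible instructions, and the known systems for perfect recall and for memoryless agents are complete for these mazes too. Two questions remain open here. We have not estimated the size of the smallest permutation maze that refutes a given formula. We also do not know whether reversibility brings new laws when budgets may contain zeros and more instructions are allowed.
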